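\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\fd}{f^\dagger}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Learning rates and regularization rates]{On the exact exponent for converting learning rates into regularization rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guastavino and Benvenuto converted convergence rates in the number $n$ of samples into rates in the deterministic noise level $\delta$, using an estimator that knows the design distribution $\nu$. We determine how far this conversion extends to the spectral estimators of learning theory, which are built on the sampled operator. We fix one solution and a positive noise variance, measure squared errors in the solution norm, and assume $\int K(x,x)^q\,d\nu<\infty$ for the kernel $K$ and some $1\le q\le2$. For $0<\alpha<1$ we compute the supremum $\beta_q(\alpha)$ of the exponents $b$ such that the learning rate $n^{-\alpha}$ forces the deterministic rate $\delta^{2b}$. It equals $\alpha$ for all $\alpha$ exactly when $q=2$. For $q<2$ it stays at $1/2$ on $1/2<\alpha<1/q$ and, if $q>1$, it jumps at $\alpha=1/q$. In particular, for a weighted difference operator and a suitable design with unbounded kernel, unregularized least squares has rate $n^{-\alpha}$ for any prescribed $\alpha<1$, while no spectral filter applied to complete data improves on $\delta/\log(1/\delta)$. For bounded kernels we also compare the two errors at finite $n$, with a factor that is sharp up to constants unless the sample noise is exponentially small in $n$ or $\delta$ exceeds the size of the signal.
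\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a linear operator between Hilbert spaces and suppose that $\fd$ is to be recovered from
\[
y=A\fd .
\]
In regularization theory the whole of $y$ is available, up to an error of norm at most $\delta$. In learning theory one observes $y$ at $n$ random points drawn from a distribution $\nu$, with random errors of variance $\sigma^2$. Spectral filters are used in both settings. In the first they act on $B=A^*A$, and in the second on its empirical version $B_n$.

Guastavino and Benvenuto \cite[Section 4]{GB} compared the two settings for each individual $\fd$. They showed that the mean square error of a certain sample estimator dominates the deterministic error when $\delta$ is small enough in terms of $n$. From this they obtained a conversion of the squared error rate $n^{-\alpha}$ into a deterministic one, which is $\delta^{2\alpha}$ in the best case. Their estimator, called hybrid in \cite{GB2}, applies the filter to $B$, so it requires $\nu$. The estimators of learning theory enter the comparison only through their worst case rates on source sets.

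For an individual solution this leaves a real gap. The smoothness that matters to a learning estimator is that of $\fd$ with respect to $B_n$, and a solution may be smooth for most samples and rough for $B$. We ask how large this effect can be.

\subsection{Our contribution}

Let $K$ be the reproducing kernel of the range of $A$. Suppose that $\int K(x,x)^q\,d\nu<\infty$ with $1\le q\le 2$, and put $\theta=1-1/q$. For $0<\alpha<1$ define
\begin{equation}\label{beta}
\beta_q(\alpha)=
\begin{cases}
\alpha & \text{if } \alpha\le 1/2,\\[2pt]
1/2 & \text{if } 1/2<\alpha<1/q,\\[2pt]
\min\Big\{\alpha,\dfrac{2\theta}{2\theta+1-\alpha}\Big\} & \text{if } \alpha\ge 1/q .
\end{cases}
\end{equation}
Our main result, Theorem \ref{main}, says that $\beta_q$ is the exact conversion exponent. If a spectral learning estimator has mean square error $O(n^{-\alpha})$ at $\fd$, with $\sigma>0$ fixed, then deterministic regularization has squared error $O(\delta^{2\beta_q(\alpha)})$ at $\fd$. When $q<2$ and $\alpha\in\{1/2,1/q\}$ we allow an arbitrarily small loss in the exponent. Explicit examples show that no larger exponent is valid.

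No source condition, eigenvalue law or regularity of the filter is assumed. The filter may depend on the design points and even on $\fd$. For Gaussian noise it may also depend on the responses, provided that it shrinks (Definition \ref{def}). The theorem is therefore a lower bound for all these estimators, solution by solution.

Formula \eqref{beta} has three consequences. First, the conversion $n^{-\alpha}\mapsto\delta^{2\alpha}$ holds for the true learning estimators, for all $\alpha$, under a fourth moment condition on the features ($q=2$), and no lower moment suffices. Second, for $q=1$ every learning rate faster than $n^{-1/2}$ forces $\fd$ into the range of $A^*$, and no such rate with $\alpha<1$ forces a higher H\"older source condition. Third, learning can be polynomially faster than every hybrid estimator. In Example \ref{ex2} the unregularized least squares solution has error $O(n^{-\alpha})$ with $\alpha$ as close to $1$ as we wish, while every hybrid estimator has error $\Omega(n^{-1/2}/\log n)$. The examples with $\beta_q(\alpha)<\alpha$ necessarily have unbounded kernels, so they lie outside the standing assumption of \cite{GB}.

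Under that assumption we prove a finite sample inequality, Theorem \ref{finite}. If $K(x,x)\le\kappa^2$ and $\|\fd\|\le R$, the learning error dominates the deterministic one, up to an absolute constant, for
\begin{equation}\label{level}
\delta\le\frac{\sigma}{\sqrt n}\,\min\Big\{1,\frac{\sigma}{\kappa R}\Big\}.
\end{equation}
The order of this level cannot be improved in the range $\delta\le\kappa R$, $\sigma\ge2^{-n}\kappa R$. For small noise it is quadratic in $\sigma$, whereas hybrid estimators always admit the level $\sigma/\sqrt n$.

\subsection{Related works}

The closest work is \cite{GB,GB2}. Upper rates for spectral learning estimators, and minimax lower rates on source sets, are found in \cite{BPR,BM}. A minimax bound does not restrict the rate at a given solution. Results that do so are called converse theorems. For a known operator they were proved by Neubauer \cite{N} and Albani et al.\ \cite{AEHS} for deterministic noise, and by Hohage and Weidling \cite{HW} for deterministic and white noise. Our Lemma \ref{det} is a version of their argument. Under random design the filter acts on a random operator, and the passage from $B_n$ back to $B$ is the subject of this paper.

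Sharp error estimates for individual targets under random design are known in the prediction norm. Li et al.\ \cite{LGSL} treat analytic filters and bounded kernels with power law eigenvalues and a regularity condition on the eigenfunctions. Lecu\'e, Li and Shang \cite{LLS} treat sub-Gaussian designs and bounded kernels. Kim et al.\ \cite{KFBLW} compare monotone filters with each other, instance by instance, at bounded signal to noise ratio. We are not aware of earlier converse results for this class of estimators under moment conditions alone, or of the exponent \eqref{beta}.

Several of our tools are classical. Lemma \ref{oracle} uses the ideal risk of Donoho and Johnstone \cite{DJ}. Lemma \ref{pool} combines convexity of the inverse, familiar in the analysis of ridge regression \cite{MR}, with the block majority idea behind the median of means \cite{NY}. The series in Lemma \ref{sylv} is the standard solution of a Sylvester equation \cite[Section VII.2]{Bh}. That discretization can regularize, as it does in Example \ref{ex2}, is an old observation \cite{Na}.

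Section 2 treats complete data and Section 3 treats samples. Section 4 contains the conversion results and the examples, and Section 5 lists what remains open.

\section{Complete data}

\begin{assumption}\label{A1}
$\mathcal H_1$ is a real separable Hilbert space, $(\mathcal X,\nu)$ is a probability space, and $x\mapsto\phi_x\in\mathcal H_1$ is measurable with $\int\|\phi_x\|^2d\nu<\infty$. The operator $A:\mathcal H_1\to L^2(\nu)$ is given by $Af(x)=\langle f,\phi_x\rangle$, and $\fd\in\operatorname{Ker}(A)^\perp$.
\end{assumption}

The kernel is $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$, and $B=A^*A=\int\phi_x\otimes\phi_x\,d\nu$ has finite trace. We write
\[
P_t=\one_{[0,t]}(B),\qquad F(t)=\|P_t\fd\| .
\]
The letters $c,C$ denote positive constants that may change from line to line. Except in Section \ref{bounded} they may depend on the problem, but not on $n$, $t$, $\delta$ or a running index.

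\begin{definition}
The deterministic error at noise level $\delta>0$ is
\[
\D(\delta)=\inf_s\ \sup_{\|y^\delta-A\fd\|\le\delta}\|s(B)A^*y^\delta-\fd\|^2,
\]
where the infimum is over all bounded Borel functions $s$.
\end{definition}

\begin{lemma}\label{det}
For all $t,\delta>0$,
\[
\tfrac14\min\{F(t)^2,\delta^2/t\}\le\D(\delta)\le F(t)^2+\delta^2/t .
\]
Hence, for $r>0$, $F(t)=O(t^r)$ implies $\D(\delta)=O(\delta^{4r/(2r+1)})$. The same implication holds with $\Omega$ in place of $O$.
\end{lemma}

\begin{proof}
The upper bound is given by $s(\mu)=\mu^{-1}\one_{\{\mu>t\}}$, for which the bias and the propagated noise are orthogonal. For any $s$, a suitable choice of the sign of the noise shows that the supremum is at least
\[
\|(I-s(B)B)\fd\|^2+\delta^2\|s(B)A^*\|^2 .
\]
If $\mu s(\mu)\ge1/2$ at some eigenvalue $\mu\in(0,t]$, the second term is at least $\delta^2/(4t)$. Otherwise the first is at least $F(t)^2/4$. For the last claims take $t=\delta^{2/(2r+1)}$.
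\end{proof}

Here and below $\Omega$ denotes a lower bound valid for all small $t$ or $\delta$, or for all large $n$.

\section{Sampled data}

\subsection{Spectral learning estimators}

\begin{assumption}\label{A2}
The pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has law $\nu$, $\E(Y_i|X_i)=A\fd(X_i)$, and $\operatorname{Var}(Y_i|X_i)=\sigma^2$ with $\sigma>0$.
\end{assumption}

Both assumptions are in force from now on. Put
\[
B_n=\frac1n\sum_{i=1}^n\phi_{X_i}\otimes\phi_{X_i},\qquad
A_{\mathbf x}^*\mathbf y=\frac1n\sum_{i=1}^nY_i\phi_{X_i},\qquad
F_n(t)=\|\one_{[0,t]}(B_n)\fd\| .
\]
The hybrid estimator is $s(B)A_{\mathbf x}^*\mathbf y$, with $s$ bounded and not random. By \cite[Lemma 2]{GB}, or directly by the bias-variance decomposition, its mean square error is at least
\begin{equation}\label{hybrid}
\|(I-s(B)B)\fd\|^2+\frac{\sigma^2}{n}\|s(B)A^*\|_{HS}^2\ \ge\ \tfrac12\,\D(\sigma/\sqrt n).
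\end{equation}
We seek what remains of \eqref{hybrid} for the following estimators.

\begin{definition}\label{def}
A \emph{spectral learning estimator} is a measurable estimator $\hat f_n=s(B_n)A_{\mathbf x}^*\mathbf y$. The real function $s$ may depend on $n$ and on the problem, including $\fd$, and one of the following holds:
\begin{itemize}
\item[a)] $s$ depends on the sample only through $X_1,\dots,X_n$;
\item[b)] $Y_i$ is Gaussian given $X_i$, $s$ depends on the whole sample, and $0\le\mu s(\mu)\le1$ at the eigenvalues of $B_n$.
\end{itemize}
We write $\Rn=\E\|\hat f_n-\fd\|^2$.
\end{definition}

Case b) includes Tikhonov regularization, its iterates, gradient flow and spectral cut-off with any data driven parameter.

\begin{lemma}\label{oracle}
For every spectral learning estimator and every $\varepsilon>0$,
\[
\Prob\Big(F_n\Big(\frac{\sigma^2}{n\varepsilon^2}\Big)<\varepsilon\Big)\ge1-\frac{7\Rn}{\varepsilon^2}.
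\]
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_n$. Let $\hat\mu_j$, $j\ge1$, be the distinct positive eigenvalues of $B_n$. Let $f_j$ be the norm of the component of $\fd$ in the corresponding eigenspace, and $f_0$ that of its component in $\operatorname{Ker}(B_n)$. Put
\[
\tau_j^2=\frac{\sigma^2}{n\hat\mu_j},\qquad S=f_0^2+\sum_{j\ge1}\min\{f_j^2,\tau_j^2\}.
\]
The estimator is orthogonal to $\operatorname{Ker}(B_n)$, and $A_{\mathbf x}^*\mathbf y$ has mean $B_n\fd$ and covariance $\sigma^2B_n/n$. So, if $f_j>0$, the coordinate of $\hat f_n$ along the $j$-th component of $\fd$ is $a_j(f_j+\tau_jZ_j)$. Here $a_j=\hat\mu_js(\hat\mu_j)$, and $Z_j$ has mean $0$ and variance $1$.

In case a), the mean square error of this coordinate is $(1-a_j)^2f_j^2+a_j^2\tau_j^2\ge\frac12\min\{f_j^2,\tau_j^2\}$. In case b), $Z_j\le-1$ with probability larger than $1/7$. On that event the coordinate is at most $\max\{0,f_j-\tau_j\}$, so its error is at least $\min\{f_j,\tau_j\}$. In both cases $\E S\le7\Rn$.

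If $S<\varepsilon^2$ and $\hat\mu_j\le\sigma^2/(n\varepsilon^2)$, then $\tau_j\ge\varepsilon$, so the $j$-th minimum in $S$ equals $f_j^2$. Thus $F_n(\sigma^2/(n\varepsilon^2))^2\le S<\varepsilon^2$. Markov's inequality concludes the proof.
\end{proof}

\subsection{From the sampled operator to the ideal one}

We use two ways of transferring smoothness from $B_n$ to $B$. The first needs no concentration of $B_n$. For a bounded operator $G\succeq0$ and $t>0$ let
\[
J(G,t)=\langle\fd,(G+t)^{-1}\fd\rangle=\sup_h\big\{2\langle\fd,h\rangle-\langle Gh,h\rangle-t\|h\|^2\big\}.
\]
The second expression shows that $J$ is convex and nonincreasing in $G$. For $0<p\le1$ we have $pG+t\succeq p(G+t)$, so $J(pG,t)\le J(G,t)/p$. The spectral theorem gives, for all $t,t',\lambda>0$,
\begin{equation}\label{scale}
F(t)^2\le2tJ(B,t),\qquad
J(B_n,t')\le\frac{F_n(\lambda)^2}{t'}+\Big(1+\frac t\lambda\Big)J(B_n,t).
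\end{equation}
For the second inequality we used $1/(\mu+t')\le1/\mu\le(1+t/\lambda)/(\mu+t)$ for $\mu>\lambda$.

\begin{lemma}\label{pool}
Suppose that $J(B_n,t)\le a$ with probability at least $1-\epsilon>0$. Then $J(B,t)\le a/(1-\epsilon)$. Moreover, for every integer $m\ge1$ and $0<u<1-\epsilon$,
\[
\Prob\Big(J(B_{mn},t)\le\frac a{1-\epsilon-u}\Big)\ge1-\frac1{4mu^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event $\{J(B_n,t)\le a\}$. Then $B=\E B_n\succeq(1-\epsilon)\E(B_n|\mathcal G)$, and $J(\E(B_n|\mathcal G),t)\le a$ by the variational formula. This proves the first claim.

Split $mn$ points into $m$ blocks of size $n$, and call a block good if it satisfies $\mathcal G$. By Chebyshev's inequality, the fraction of good blocks is at least $1-\epsilon-u$ with the stated probability. In that case $B_{mn}\succeq(1-\epsilon-u)\bar B$, where $\bar B$ is the average of the operators of the good blocks. By convexity $J(\bar B,t)\le a$.
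\end{proof}

The second way is perturbative.

\begin{lemma}\label{sylv}
Let $0<t\le\lambda/2$, $F(t)>0$ and $v=P_t\fd/F(t)$. Let $Q=\one_{(\lambda,\infty)}(B_n)$, and let $T$ be the inverse of $B_n$ on the range of $Q$, extended by zero. For every sample,
\[
F(t)\le F_n(\lambda)+\|T\fd\|\sum_{k\ge0}\lambda^{-k}\|(B_n-B)B^kv\| .
\]
\end{lemma}

\begin{proof}
Since $Q=TB_n$ and $T=TQ$, we have $Qh=T(B_n-B)h+TQBh$ for all $h$. Iterating,
\[
Qv=\sum_{k<N}T^{k+1}(B_n-B)B^kv+T^NQB^Nv .
\]
As $\|T\|\le1/\lambda$ and $\|B^Nv\|\le t^N$, the remainder tends to zero. Insert the series into $F(t)=\langle(I-Q)\fd,v\rangle+\langle\fd,Qv\rangle$.
\end{proof}

\section{Conversion of learning rates}

In Sections \ref{nomoment} and \ref{moment} we fix $0<\alpha<1$ and spectral learning estimators with $\Rn=O(n^{-\alpha})$. After replacing finitely many of them by zero, this bound holds for all $n\ge1$. By Lemma \ref{oracle} there is $M>0$ such that, for all $n$,
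\begin{equation}\label{start}
\Prob\big(F_n(\lambda_n)^2\le Mn^{-\alpha}\big)\ge\tfrac78,\qquad\lambda_n=\frac{\sigma^2}{M}n^{\alpha-1}.
\end{equation}

\subsection{Conversion without higher moments}\label{nomoment}

The next two proofs use the learning rate along an entire sequence of sample sizes. Smoothness established for small samples is passed on to larger ones by Lemma \ref{pool}.

\begin{proposition}\label{slow}
If $\alpha<1/2$, then $\D(\delta)=O(\delta^{2\alpha})$.
\end{proposition}

\begin{proof}
Choose an integer $m\ge32$ with $4m^{2\alpha-1}\le1/2$, and let $C_0=\max\{\|\fd\|^2,4Mm^\alpha\}$. We claim that for $n=1,m,m^2,\dots$,
\begin{equation}\label{induct}
\Prob\big(\lambda_nJ(B_n,\lambda_n)\le C_0n^{-\alpha}\big)\ge\tfrac78 .
\end{equation}
This is clear for $n=1$. Assume it for $n$, and use \eqref{start} and \eqref{scale} with $t=\lambda=\lambda_n$ and $t'=\lambda_{mn}$. With probability at least $3/4$,
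\[
\lambda_{mn}J(B_n,\lambda_{mn})\le(M+2m^{\alpha-1}C_0)\,n^{-\alpha}.
\]
Apply Lemma \ref{pool} with $\epsilon=u=1/4$. With probability at least $1-4/m\ge7/8$,
\[
\lambda_{mn}J(B_{mn},\lambda_{mn})\le(2Mm^\alpha+4m^{2\alpha-1}C_0)(mn)^{-\alpha}\le C_0(mn)^{-\alpha}.
\]
This proves \eqref{induct}. The first part of Lemma \ref{pool} and \eqref{scale} now give $F(\lambda_n)^2\le4C_0n^{-\alpha}$. By Lemma \ref{det}, $\D(n^{-1/2})=O(n^{-\alpha})$ along the powers of $m$. This suffices because $\D$ is nondecreasing.
\end{proof}

\begin{proposition}\label{fast}
If $\alpha>1/2$, then $\fd$ belongs to the range of $A^*$, and $\D(\delta)=O(\delta)$.
\end{proposition}

\begin{proof}
Fix $1/2<a<\alpha$ and put $n_k=(k!)^6$, $t_k=n_k^{-1/2}$ and $\lambda'_k=\sigma^2n_k^{a-1}$. By Lemma \ref{oracle} there is $k_0\ge2$ such that, for $k\ge k_0$,
\[
\Prob\big(F_{n_k}(\lambda'_k)^2\le n_k^{-a}\big)\ge1-k^{-2}.
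\]
Define $c_{k_0}=\|\fd\|^2/t_{k_0}$ and
\[
c_{k+1}=\frac{(1+t_k/\lambda'_k)\,c_k+n_k^{-a}/t_{k+1}}{1-3k^{-2}} .
\]
We claim that $J(B_{n_k},t_k)\le c_k$ with probability at least $1-k^{-2}$. This is clear for $k_0$. If it holds for $k$, then by \eqref{scale} the quantity $J(B_{n_k},t_{k+1})$ is at most the numerator above with probability at least $1-2k^{-2}$. Lemma \ref{pool}, with $m=(k+1)^6$, $\epsilon=2k^{-2}$ and $u=k^{-2}$, gives the claim for $k+1$, since $k^4/(4m)\le(k+1)^{-2}$.

The sequences $t_k/\lambda'_k=\sigma^{-2}n_k^{1/2-a}$ and $n_k^{-a}/t_{k+1}=(k+1)^3n_k^{1/2-a}$ are summable, so $(c_k)$ is bounded. By Lemma \ref{pool}, $J(B,t_k)\le2c_k$. Letting $k\to\infty$, monotone convergence shows that $\fd$ is in the range of $B^{1/2}$, which is that of $A^*$. Thus $F(t)=O(t^{1/2})$, and Lemma \ref{det} applies.
\end{proof}

\subsection{Conversion under a moment condition}\label{moment}

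Put
\begin{equation}\label{rg}
\rho=\frac{\alpha}{2(1-\alpha)},\qquad\gamma=\frac{\theta}{1-\alpha},\qquad\theta=1-\frac1q .
\end{equation}
Then $n^{-\alpha/2}$ is proportional to $\lambda_n^\rho$, and $n^{-\theta}$ to $\lambda_n^\gamma$. The condition $\alpha\ge1/q$ means that $\gamma\ge1$.

\begin{proposition}\label{mom}
Let $1<q\le2$, $\int K(x,x)^q\,d\nu<\infty$ and $\alpha\ge1/q$. Then $F(t)=O(t^{\min\{\rho,\gamma\}})$, except possibly when $\gamma=1\le\rho$. In that case $F(t)=O(t^r)$ for every $r<1$.
\end{proposition}

\begin{proof}
For i.i.d.\ vectors $Z_i$ in a Hilbert space, symmetrization and $q\le2$ give the von Bahr--Esseen type inequality (cf.\ \cite{vBE})
\[
\E\Big\|\sum_{i=1}^n(Z_i-\E Z_i)\Big\|^q\le2^q\,\E\Big(\sum_{i=1}^n\|Z_i\|^2\Big)^{q/2}\le2^qn\,\E\|Z_1\|^q .
\]
We apply it in the space of Hilbert--Schmidt operators and obtain
\begin{equation}\label{vbe}
\E\|B_n-B\|\le Cn^{-\theta},\qquad\E\|(B_n-B)P_t\|\le2\omega(t)n^{-\theta},
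\end{equation}
where $\omega(t)^q=\int\|\phi_x\|^q\|P_t\phi_x\|^qd\nu$. Almost every $\phi_x$ is orthogonal to $\operatorname{Ker}(B)$. Hence $\omega(t)\to0$ as $t\to0$, by dominated convergence.

For small $t$ choose $n$ with $2t\le\lambda_n\le4t$. By \eqref{start}, \eqref{vbe} and Markov's inequality, there is a sample for which
\[
F_n(\lambda_n)\le Ct^\rho,\qquad\|B_n-B\|\le Ct^\gamma,\qquad\|(B_n-B)P_t\|\le C\omega(t)t^\gamma .
\]
Apply Lemma \ref{sylv} to this sample with $\lambda=\lambda_n$. The series there is at most $2\|(B_n-B)P_t\|$. By the resolvent identity and $\gamma\ge1$,
\[
\|T\fd\|\le2\|(B_n+\lambda)^{-1}\fd\|\le2\Big(1+\frac{\|B_n-B\|}{\lambda}\Big)\|(B+\lambda)^{-1}\fd\|\le C\|(B+t)^{-1}\fd\| .
\]
Therefore, for small $t$,
\begin{equation}\label{self}
F(t)\le Ct^\rho+C\omega(t)t^\gamma\|(B+t)^{-1}\fd\| .
\end{equation}
A dyadic decomposition of the spectrum gives
\begin{equation}\label{dyadic}
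\|(B+t)^{-1}\fd\|\le\frac2t\sum_{k\ge0}2^{-k}F(2^kt).
\end{equation}

Let $0<r\le\rho$ with $r<1$, and let $N(t)=\sup_{u\ge t}u^{-r}F(u)$, which is finite and nonincreasing. The right side of \eqref{dyadic} is at most $CN(t)t^{r-1}$. Since $\gamma\ge1$ and $\omega(t)\to0$, \eqref{self} gives $t^{-r}F(t)\le C+N(t)/2$ for all $t$ below some $t_1$. Hence $N(t)\le\max\{N(t_1),C+N(t)/2\}$. So $N$ is bounded, and $F(t)=O(t^r)$. This settles the cases $\rho<1$ and $\gamma=1$.

Let now $\rho\ge1$ and $\gamma>1$, and choose $r<1$ with $\gamma+r-1>1$. Inserting $F(t)=O(t^r)$ into \eqref{dyadic} and \eqref{self} gives $F(t)=O(t^\rho+t^{\gamma+r-1})$. This settles $\rho=1$. If $\rho>1$, both exponents exceed $1$. As $F\le\|\fd\|$, the right side of \eqref{dyadic} is then bounded, and \eqref{self} gives $F(t)=O(t^\rho+t^\gamma)$.
\end{proof}

\subsection{Examples}

In this section $\mathcal H_1=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and $\mathcal X$ is countable. We denote by $N_x$ the number of occurrences of $x$ in the sample. All estimators are of type a), and the noise is arbitrary subject to Assumption \ref{A2}.

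The filter $s(\mu)=\mu^{-1}\one_{\{\mu>0\}}$ gives the least squares solution of minimum norm. Suppose that the distinct sampled features are linearly independent, with span $V$. This solution is then the combination of their dual basis in $V$ whose coefficients are the averaged responses. Its conditional mean square error is therefore at most
\begin{equation}\label{dual}
\operatorname{dist}(\fd,V)^2+\sigma^2\sum_{x:\,N_x\ge1}\frac{\|h_x\|^2}{N_x},
\end{equation}
for any vectors $h_x$ with $\langle h_x,\phi_{x'}\rangle=\delta_{xx'}$ for all sampled $x,x'$.

\begin{example}[A weighted difference operator]\label{ex2}
Let $1\le q<2$ and $0<\alpha<1/q$. Choose $m>1/(1-\alpha)$ with $m\theta<1$. Let $\mathcal X=\{0,1,\dots\}$, $\nu(k)=p_k=(1-4^{-m})4^{-mk}$, and
\[
\phi_0=p_0^{-1/2}e_0,\qquad\phi_k=p_k^{-1/2}\big(2^{-k}e_k-2^{1-k}e_{k-1}\big)\quad(k\ge1),\qquad\fd=e_0 .
\]
For $h\in\ell^2$ put $u_j=2^{-j}h_j$ and $u_{-1}=0$. Then $p_k^{1/2}Ah(k)=u_k-u_{k-1}$. So $A$ is injective, and $B$ and $\D$ do not depend on $m$.
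\end{example}

\begin{proposition}\label{pex2}
In Example \ref{ex2}, $\int K(x,x)^qd\nu<\infty$, the least squares solution of minimum norm has $\Rn=O(n^{-\alpha})$, and $\D(\delta)=\Omega(\delta/\log(1/\delta))$.
\end{proposition}

\begin{proof}
The integral is at most $C\sum_k4^{-kq(1-m\theta)}<\infty$.

\emph{Learning error.} The features are linearly independent. The first term of \eqref{dual} vanishes unless $N_0=0$, which has probability $4^{-mn}$. If $\ell$ is the largest sampled point, we may take $h_k=p_k^{1/2}\sum_{j=k}^\ell2^je_j$, so that $\|h_k\|^2\le\frac43p_k4^\ell$. With $W_k=p_k\one_{\{N_k\ge1\}}/N_k$, the second term of \eqref{dual} is at most
\[
\tfrac43\sigma^2\sum_{l\ge0}4^l\sum_{k\le l}\one_{\{N_l\ge1\}}W_k .
\]
Since $N_k$ is binomial, $\E W_k\le2p_k\E(N_k+1)^{-1}\le2/(n+1)$. For $k<l$ the same bound gives $\E(W_k|X_i=l)\le2/n$, and a union bound over $i$ gives $\E\one_{\{N_l\ge1\}}W_k\le2p_l$. For $k=l$ this holds because $W_l\le p_l$. Thus, for $k\le l$,
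\[
\E\one_{\{N_l\ge1\}}W_k\le2\min\{1/n,p_l\}\le2n^{-\alpha}p_l^{1-\alpha}.
\]
The series $\sum_l(l+1)4^lp_l^{1-\alpha}$ converges because $m(1-\alpha)>1$. Hence $\Rn=O(n^{-\alpha})$.

\emph{Deterministic error.} Let $\mu_0\ge\mu_1\ge\dots$ be the eigenvalues of $B$. If $h$ is supported on $\{j\ge k\}$, then
\begin{equation}\label{tail}
\|Ah\|\le2\|u\|\le2^{1-k}\|h\| .
\end{equation}
If $h$ is supported on $\{j\le k\}$, then $u_{k+1}=0$ and $u_j^2\le(k+1-j)\|Ah\|^2$, so $\|h\|^2\le\frac{16}94^k\|Ah\|^2$. The min-max principle gives $4^{-k}/2\le\mu_k\le4^{1-k}$.

Let $h$ be an eigenvector for $z=\mu_k$. The equation $Bh=zh$ reads
\[
2u_j-u_{j-1}-u_{j+1}=z4^ju_j\qquad(j\ge0).
\]
Thus $h_0\ne0$, and we normalize $h_0=1$. Summing twice,
\[
u_j=j+1-\sum_{i<j}(j-i)z4^iu_i .
\]
For $j\le k+1$ it follows that
\[
\frac{|u_j|}{j+1}\le1+\sum_{i<j}(k+1-i)z4^i\,\frac{|u_i|}{i+1}.
\]
Since $\sum_{i\le k}(k+1-i)z4^i\le64/9<8$, the discrete Gronwall inequality gives $|u_j|\le e^8(j+1)$ for these $j$. Let $h'$ be the part of $h$ supported on $\{j\ge k+2\}$. By \eqref{tail},
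\[
z\|h'\|^2=\langle Ah,Ah'\rangle\le\sqrt z\,\|h\|\,2^{-k-1}\|h'\|,
\]
so $\|h'\|^2\le\|h\|^2/2$. Consequently $\|h\|^2\le C4^k(k+2)^2$, and
\[
F(4^{1-k})^2\ge\frac{\langle e_0,h\rangle^2}{\|h\|^2}\ge\frac{c\,4^{-k}}{(k+2)^2}.
\]
Thus $F(t)^2=\Omega(t/\log^2(1/t))$. Apply Lemma \ref{det} with $t=\delta\log(1/\delta)$.
\end{proof}

By \eqref{hybrid}, every hybrid estimator has error $\Omega(n^{-1/2}/\log n)$ in this example.

The other two examples share a diagonal part. Let $t_k=8^{-k}$ and, for $k\ge0$,
\begin{equation}\label{bulk}
\nu(k)=\pi_k=c_0(k+1)^{-2},\qquad\phi_k=(t_k/\pi_k)^{1/2}e_k,
\end{equation}
where $c_0$ normalizes $\nu$. These features are bounded. The exponents $\rho$ and $\gamma$ are those of \eqref{rg}.

\begin{example}[A diagonal operator]\label{ex1}
Let $0<\alpha<1$ and $g>\rho$. Take $\mathcal X=\{0,1,\dots\}$ with \eqref{bulk}, and $\fd=\sum_kt_k^ge_k$.
\end{example}

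\begin{example}[Rare points that rotate the eigenvectors]\label{ex3}
Let $1<q<2$, $1/q\le\alpha<1$ and $g>\gamma$, so that $g>1$. Choose $1/(1-\alpha)<m<g/\theta$. Take $\mathcal X=\mathbb Z$ with \eqref{bulk} and, for $k\ge1$,
\[
\nu(-k)=t_k^m,\qquad\phi_{-k}=t_k^{(g-m)/2}(e_0+e_k),\qquad\fd=e_0 .
\]
\end{example}

In both examples $c_0\ge1/2$ and $A$ is injective.

\begin{proposition}\label{pex13}
The kernel of Example \ref{ex1} is bounded, and that of Example \ref{ex3} satisfies $\int K(x,x)^qd\nu<\infty$. In both examples a spectral cut-off estimator has $\Rn=O(n^{-\alpha})$, and $\D(\delta)=\Omega(\delta^{4g/(2g+1)})$.
\end{proposition}

\begin{proof}
The negative points contribute $2^q\sum_kt_k^{q(g-m\theta)}<\infty$ to the integral.

\emph{Learning error.} Let $n$ be large and $L=\lceil\log_2n\rceil$, so that $t_L\le n^{-3}$. Let $\mathcal G$ be the event that $N_j\ge n\pi_j/2$ for $0\le j\le L$. By the Chernoff bound,
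\[
\Prob(\mathcal G^c)\le(L+1)e^{-n\pi_L/8}=O(1/n).
\]
Suppose that $\ell\le L$ and that no point $-k$ with $k>\ell$ is sampled. Consider the filter $s(\mu)=\mu^{-1}\one_{\{\mu\ge t_\ell/2\}}$. The space $V_\ell=\operatorname{span}\{e_0,\dots,e_\ell\}$ is invariant under $B_n$, and on $\mathcal G$ we have $B_n\succeq t_\ell/2$ on $V_\ell$. On $V_\ell^\perp$ the operator $B_n$ is diagonal, with entries at most $t_j/\pi_j$. These are smaller than $t_L/2$ for $j>2L$, so at most $2L+1$ eigenvalues are retained. The conditional mean square error is therefore at most
\begin{equation}\label{cut}
\operatorname{dist}(\fd,V_\ell)^2+\|\fd\|^2\one_{\mathcal G^c}+\frac{2(2L+1)\sigma^2}{nt_\ell}.
\end{equation}

In Example \ref{ex1} take the least $\ell$ with $t_\ell\le n^{-1/(2g+1)}$. Then $\Rn=O(n^{-2g/(2g+1)}\log n)$, and $2g/(2g+1)>\alpha$.

In Example \ref{ex3} let $\ell$ be the largest $k$ such that $-k$ is sampled, or $0$ if there is none. If $\ell>L$, which has probability at most $nt_L\le n^{-2}$, use $s=0$. The first term of \eqref{cut} vanishes, and
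\[
\E\,t_\ell^{-1}\le1+\sum_{k\ge1}t_k^{-1}\min\{1,nt_k^m\}=O(n^{1/m}).
\]
Hence $\Rn=O(n^{1/m-1}\log n)$, and $1-1/m>\alpha$.

\emph{Deterministic error.} By Lemma \ref{det} it suffices to show $F(t)=\Omega(t^g)$. This is clear in Example \ref{ex1}. In Example \ref{ex3} put $\eta_j=t_j^g$ and $d_j=t_j+\eta_j$ for $j\ge1$. Then $\sum_j\eta_j\le1/7$ and $d_{j+1}\le d_j/8$. The nonzero entries of $B$ are
\[
B_{00}=1+\sum_j\eta_j,\qquad B_{0j}=B_{j0}=\eta_j,\qquad B_{jj}=d_j .
\]
Fix $k\ge1$. For $z\in[d_k/2,d_k]$ and $j\ne k$ we have $|d_j-z|\ge d_j/2$, so $\eta_j^2/|d_j-z|\le2\eta_j$. As $z\le1/4$, the continuous function
\[
\Psi(z)=B_{00}-z-\sum_{j\ne k}\frac{\eta_j^2}{d_j-z}
\]
takes values in $(1/4,2)$ on this interval. The function $\eta_k^2/(d_k-z)$ is at most $2\eta_k\le1/4$ at $z=d_k/2$, and it tends to infinity as $z\uparrow d_k$. So the two functions agree at some $z<d_k\le2t_k$. For this $z$, the vector
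\[
h=e_0-\sum_{j\ge1}\frac{\eta_j}{d_j-z}e_j
\]
satisfies $Bh=zh$. Moreover $|h_k|=\Psi(z)/\eta_k\le2/\eta_k$, and $|h_j|\le2t_j^{g-1}$ for the other $j\ge1$. Thus $\|h\|\le C/\eta_k$ and $F(2t_k)\ge1/\|h\|\ge c\,t_k^g$.
\end{proof}

\subsection{The conversion exponent}

\begin{theorem}\label{main}
Let $1\le q\le2$ and $0<\alpha<1$, let $\sigma>0$ be fixed, and let $\beta_q(\alpha)$ be given by \eqref{beta}.
\begin{itemize}
\item[i)] Let Assumptions \ref{A1} and \ref{A2} hold, with $\int K(x,x)^qd\nu<\infty$. If some sequence of spectral learning estimators has $\Rn=O(n^{-\alpha})$, then
\[
\D(\delta)=O(\delta^{2b})\qquad\text{for every }b<\beta_q(\alpha).
\]
The same holds for $b=\beta_q(\alpha)$, except possibly when $q<2$ and $\alpha\in\{1/2,1/q\}$.
\item[ii)] For every $b>\beta_q(\alpha)$ there are a problem satisfying these assumptions and a sequence of spectral learning estimators such that
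\[
\Rn=O(n^{-\alpha})\qquad\text{and}\qquad\D(\delta)=\Omega(\delta^{2b}).
\]
When $\beta_q(\alpha)=\alpha$, the kernel can be taken bounded.
\end{itemize}
\end{theorem}

\begin{proof}
The increasing map $r\mapsto2r/(2r+1)$ sends $\rho$ to $\alpha$ and $\gamma$ to $2\theta/(2\theta+1-\alpha)$.

i) For $\alpha<1/2$ use Proposition \ref{slow}. For $\alpha=1/2$ and $q<2$, apply it to every smaller exponent. For $1/2<\alpha<1/q$ use Proposition \ref{fast}. For $\alpha\ge1/q$ use Proposition \ref{mom} and Lemma \ref{det}. The exceptional case $\gamma=1\le\rho$ of that proposition requires $\alpha=1/q\ge2/3$, hence $q<2$.

ii) If $\beta_q(\alpha)=\alpha$, use Example \ref{ex1} with $g$ close to $\rho$. If $1/2<\alpha<1/q$, use Example \ref{ex2}. In the remaining case $\alpha\ge1/q$ and $\gamma<\rho$, so $1<q<2$, and we use Example \ref{ex3} with $g$ close to $\gamma$. Propositions \ref{pex2} and \ref{pex13} give the claims.
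\end{proof}

\begin{remark}
For $\alpha>1/2$ we have $\beta_q(\alpha)=\alpha$ exactly when $1/q\le\alpha\le2-2/q$. Thus the conversion is lossless for all $\alpha$ when $q=2$, and Example \ref{ex1} shows that higher moments give nothing more. For $3/2<q<2$, as $\alpha$ increases, it is lossless, then lossy, then lossless, then lossy again. For $1<q<2$ the exponent jumps at $\alpha=1/q$ from $1/2$ to $\min\{1/q,2/3\}$.

The jump has a simple source. When $\gamma\ge1$, inequality \eqref{self} can be iterated, because the sampling error $\|B_n-B\|$ is at most of order $\lambda_n$. When $\gamma<1$, points too rare to be sampled can couple each scale of the spectrum to the next, as they do in Example \ref{ex2}.
\end{remark}

\subsection{Bounded kernels and the noise level of $n$ samples}\label{bounded}

We finally return to the bounded kernels of \cite{GB} and find the finite sample replacement for \eqref{hybrid}. Given $n\ge1$ and $\kappa,R,\sigma,\delta>0$, put
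\[
a=\frac{\kappa R}{\sigma},\qquad d=\frac{\sqrt n\,\delta}{\sigma}.
\]

\begin{theorem}\label{finite}
There are absolute constants $c,C>0$ with the following properties.
\begin{itemize}
\item[i)] Under Assumptions \ref{A1} and \ref{A2}, if $K(x,x)\le\kappa^2$ for all $x$ and $\|\fd\|\le R$, every spectral learning estimator satisfies
\[
\D(\delta)\le C\,(1+ad+d^2)\,\Rn .
\]
\item[ii)] If $\delta\le\kappa R$ and $\sigma\ge2^{-n}\kappa R$, there are such a problem and such an estimator with
\[
\D(\delta)\ge c\,(1+ad+d^2)\,\Rn>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) We may assume $\Rn<\infty$. Let $\varepsilon^2>14\Rn$, $\lambda=\sigma^2/(n\varepsilon^2)$, $u=\min\{1/2,d/a\}$ and $t=u\lambda$. By Lemma \ref{oracle}, $F_n(\lambda)<\varepsilon$ with probability at least $1/2$. For fixed $h$ we have $\E\|(B_n-B)h\|^2\le\kappa^2\langle Bh,h\rangle/n$. So, if $F(t)>0$, the series in Lemma \ref{sylv} has expectation at most $2\kappa\sqrt{t/n}$. It is at most $8\kappa\sqrt{t/n}$ with probability at least $3/4$. The two events intersect and $\|T\fd\|\le R/\lambda$, whence
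\[
F(t)\le\varepsilon+\frac{8\kappa R}{\lambda}\sqrt{\frac tn}=\varepsilon\,(1+8a\sqrt u).
\]
This is also true if $F(t)=0$. By Lemma \ref{det},
\[
\D(\delta)\le\varepsilon^2\big(2+128a^2u+d^2/u\big)\le\varepsilon^2(2+129ad+2d^2).
\]
Let $\varepsilon^2$ decrease to $14\Rn$.

ii) By scaling we may take $\kappa=R=1$. It suffices to attain the largest of the three terms. First let $\mathcal H_1=\mathbb R$, $\phi_x\equiv\delta$ and $\fd=1$. Lemma \ref{det} gives $\D(\delta)\ge1/4$. The zero estimator has error $1$, and least squares has error $d^{-2}$. This accounts for the terms $1$ and $d^2$. Since $ad\le d^2$ when $\sqrt n\delta\ge1$, it remains to attain $ad=\eta/\sigma^2$ when $\eta=\sqrt n\delta<1$.

Let $p=1/(4n)$, and let $k\ge\sigma^{-2}$ be an integer. In $\mathbb R^{k+2}$ take orthonormal vectors $e_0,\dots,e_k$. Take also a unit vector $w$, orthogonal to $e_1,\dots,e_k$, with $\langle w,e_0\rangle=1-\eta$. Let $\fd=e_0$ and, for $1\le j\le k$,
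\[
\nu(0)=1-p,\quad\phi_0=\Big(\frac p{2(1-p)}\Big)^{1/2}e_0,\qquad
\nu(\pm j)=\frac p{2k},\quad\phi_{\pm j}=\frac{w\pm e_j}{\sqrt2}.
\]
All features have norm at most $1$, and
\[
B=\frac p2(e_0\otimes e_0+w\otimes w)+\frac p{2k}\sum_{j=1}^ke_j\otimes e_j .
\]
The vector $e_0-w$ is an eigenvector with eigenvalue $t=\eta/(8n)$. The squared norm of the projection of $\fd$ on it is $\eta/2$. Lemma \ref{det} gives $\D(\delta)\ge\eta/8$.

If two sample points have the same nonzero absolute value, use the zero estimator. This has probability at most $1/k\le\sigma^2$. Otherwise use least squares of minimum norm. Let $m=n-N_0$ be the number of nonzero sample points. The first term of \eqref{dual} vanishes unless $N_0=0$, which has probability $p^n\le\sigma^2$. For the second term take $h_{\pm j}=\pm\sqrt2e_j$ and
\[
h_0=\Big(\frac{2(1-p)}p\Big)^{1/2}\Big(e_0-(1-\eta)\sum_{i:\,X_i\ne0}\operatorname{sgn}(X_i)\,e_{|X_i|}\Big).
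\]
Then $\|h_0\|^2\le8n(1+m)$, and $n/N_0\le1+m$ when $N_0\ge1$. So the second term is at most $\sigma^2(2m+8(1+m)^2)$. Since $m$ has mean $1/4$ and variance at most $1/4$, this bound has expectation at most $15\sigma^2$. Altogether $0<\Rn\le17\sigma^2$, and $\D(\delta)\ge ad\,\Rn/136$.
\end{proof}

The factor $1+ad+d^2$ is bounded precisely when $\delta$ is at most a constant multiple of the level \eqref{level}. Taking $\delta=\sigma/\sqrt n$ in part i) also converts lower rates. For a bounded kernel and fixed $\sigma$, if $\D(\delta)=\Omega(\delta^{2b})$, then every sequence of spectral learning estimators has $\Rn=\Omega(n^{-b})$.

\section{Conclusion}

The conversion of rates in \cite{GB} does not depend on knowing the design distribution. It holds for spectral learning estimators, at each individual solution, as soon as the features have a finite fourth moment. With fewer moments it holds exactly to the extent described by \eqref{beta}, and a random sample can then see a smoother problem than the complete data do.

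We have not decided whether the exponent $\beta_q(\alpha)$ itself is attained in all the boundary cases $q<2$, $\alpha\in\{1/2,1/q\}$. Nor have we found the sharp factor in Theorem \ref{finite} for $\sigma<2^{-n}\kappa R$. Our results concern the solution norm, and they do not cover conjugate gradients, whose filters depend on the responses and need not shrink.

\end{document}
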